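# How much whitening can the bootstrap independence test bear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the functional linear model $Y=\langle\Theta,X\rangle+b+\varepsilon$. Several statistics for testing linear independence are sums, over $k_n$ principal components, of squared empirical covariances divided by the $a$-th power of the empirical eigenvalues. We determine all pairs $(a,k_n)$ with $k_n\to\infty$ for which the wild bootstrap with random signs works for every square integrable $X$. If the squared errors are conditionally uniformly integrable, exact asymptotic level and consistency are each equivalent to one condition: $a<1$, or $a=1$ and $k_n=o(n)$. If only the conditional variance is controlled, the level is exact if and only if $a\le 1/2$. For $1<a\le2$ and regular designs, the power against a fixed alternative falls from one to zero at an explicit number of components, which does not depend on the signal-to-noise ratio. This accounts for an anomaly reported in earlier simulations.

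## 1. Introduction

A first question in functional regression is whether the covariate has any linear effect on the response. Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, and let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample from
$$Y=\langle\Theta,X\rangle+b+\varepsilon,\qquad E(\varepsilon|X)=0. \tag{1}$$
Write $(\hat\lambda_j,\hat v_j)$ for the eigenelements of the empirical covariance operator and $\Delta_n$ for the empirical cross-covariance operator. For a *whitening exponent* $a\ge0$, consider
$$T_n^{(a)}=\sum_{j\le k_n,\ \hat\lambda_j>0}\frac{\Delta_n(\hat v_j)^2}{\hat\lambda_j^{a}}. \tag{2}$$

González-Manteiga, González-Rodríguez, Martínez-Calvo, and García-Portugués (2012), GGMG from now on, applied the wild bootstrap to three members of this family:

- $a=0$ without truncation, the squared norm of the cross-covariance;
- $a=1$, the statistic of Cardot, Ferraty, Mas, and Sarda (2003);
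- $a=2$, the squared norm of the principal component estimator of $\Theta$.

They justified the first calibration and left the other two unproved. Their simulations for $a=2$ are puzzling. With $n=100$, level 5% and their strongest signal, the power is 98.4% for $k_n=5$ and 0.0% for $k_n=10$, although the size for $k_n=10$ is 5.2%. With their weakest signal, that 0.0% *rises* to 2.8%. We therefore ask which pairs $(a,k_n)$ give a test that works for every covariate, and what happens for the others.

The available results for whitened statistics give sufficient conditions, which restrict the design or the errors. For $a=1$, the test of Hilgert, Mas, and Verzelen (2013) is exact for Gaussian errors. For other errors independent of $X$, they assume fourth moments, an eigenvalue condition and $k_n\le n^{1/4}/\log^4n$. Permutation tests are exact when $\varepsilon$ and $X$ are independent, but not under (1) alone. Lin and Lin (2021), following Lopes, Lin, and Müller (2020), bootstrap a partially standardized maximum, the analogue of $a<1$. They assume sub-Gaussian tails, polynomial eigenvalue decay and a bound on the number of components. Approximations for an operator-scaled slope estimator appear in a preprint of Yeon, whose assumptions we have not been able to compare with ours.

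Outside functional data, Wang and Xu (2022) and Lim, Wang, and Zhang (2024) justify sign or multiplier calibrations of quadratic forms without identifying a limit law. The latter work is the closest to our Lemma 1. It requires more than twelve error moments and *assumes* that the influence of each observation decays at a polynomial rate. We show that, for principal components with decreasing weights, negligible influence follows from $E\|X\|^2<\infty$.

As for negative results, Pötscher and Preinerstorfer (2023) exhibit worst-case size failures of bootstrap tests at a fixed sample size. Goeman, van de Geer, and van Houwelingen (2006) noted that a quadratic test can have power below its level along components of small variance. In the collapse studied here, the component of largest variance is lost first.

Section 2 gives necessary and sufficient conditions on $(a,k_n)$. Section 3 proves a zero–one law for the power, and Section 4 compares it with the simulations of GGMG. Section 5 contains some final comments.

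## 2. Asymptotic theory for the whitened tests

### 2.1. Some background

Let $\mu_X$ and $\Gamma$ be the mean and covariance operator of $X$. The eigenvalues of $\Gamma$ are $\lambda_1\ge\lambda_2\ge\dots$, with eigenvectors $v_j$. Only $\Gamma\Theta$ is identifiable, so we test $H_0:\Gamma\Theta=0$ against $H_1:\Gamma\Theta\ne0$.

Let $\mathcal P$ be the class of laws satisfying (1) with $E\|X\|^2<\infty$, $\Gamma\neq0$, and
$$\sigma_0^2\le E(\varepsilon^2|X)\le\sigma_1^2$$
for some constants $0<\sigma_0\le\sigma_1<\infty$. Put $g_M(X)=E(\varepsilon^2 1\{|\varepsilon|>M\}|X)$. Let $\mathcal P_u$ be the subclass in which $\operatorname{ess\,sup}g_M\to0$ as $M\to\infty$. This condition holds if $\varepsilon$ is independent of $X$, or if $E(|\varepsilon|^{2+\delta}|X)$ is bounded for some $\delta>0$.

Set $e_i=Y_i-\overline Y$ and
$$\Gamma_n=\frac1n\sum_i(X_i-\overline X)\otimes(X_i-\overline X),\qquad \Delta_n(h)=\frac1n\sum_i\langle X_i-\overline X,h\rangle e_i .$$
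Let $r_n$ be the rank of $\Gamma_n$. Its eigenvectors are chosen as measurable functions of $X_1,\dots,X_n$. By the law of large numbers, $\Gamma_n\to\Gamma$ and $\Delta_n\to\langle\Gamma\Theta,\cdot\rangle$ in norm, almost surely. Hence $\hat\lambda_j\to\lambda_j$, and the projection on the first $m$ empirical eigenvectors converges whenever $\lambda_m>\lambda_{m+1}$.

For $j\le r_n$ define $u_j\in\mathbb R^n$ by
$$u_{ij}=\langle X_i-\overline X,\hat v_j\rangle/(n\hat\lambda_j)^{1/2}.$$
These vectors are orthonormal and orthogonal to $\mathbf 1=(1,\dots,1)^\top$. They are the eigenvectors, with eigenvalues $\hat\lambda_j$, of the Gram matrix $G=JG^0J$, where $G^0=(\langle X_i,X_{i'}\rangle/n)_{i,i'}$ and $J=I-\mathbf 1\mathbf 1^\top/n$. Writing $K[y]=y^\top Ky$, we have
$$Q:=nT_n^{(a)}=K[e],\qquad K=\sum_{j\le k_n\wedge r_n}\hat\lambda_j^{1-a}u_ju_j^\top . \tag{3}$$

Products of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

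### 2.2. Testing procedure and main result

**Algorithm 1 (Wild bootstrap).**

- *Step 1.* Compute $Q=K[e]$.
- *Step 2.* Draw independent symmetric signs $\eta=(\eta_1,\dots,\eta_n)$ and compute $Q^*=K[\eta e]$.
- *Step 3.* Reject at level $\alpha$ if $p_n=P^*(Q^*\ge Q)\le\alpha$, where $P^*$ is probability given the data.

**Remark 1.** This is Algorithm 3 of GGMG with sign multipliers, centered data and an upper-tail rejection region. For $a=1$ they use both tails of an affine function of $Q$. Centering allows an unknown intercept and mean.

The test is *correct* on a class of laws if $p_n$ converges in law to the uniform distribution on $(0,1)$ under every null law in the class. It is *consistent* if $p_n\to0$ in probability under every alternative in the class.

**Theorem 1.** *Let $a\ge0$, and let $k_n\le n$ be deterministic with $k_n\to\infty$.*

1. *The following are equivalent:*
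   - *the test is correct on $\mathcal P_u$;*
   - *the test is consistent on $\mathcal P_u$;*
   - *the test is consistent on $\mathcal P$;*
   - *either $a<1$, or $a=1$ and $k_n=o(n)$.*
2. *The test is correct on $\mathcal P$ if and only if $a\le1/2$.*

In particular, no truncation is needed for any $a<1$. The proof occupies the next two subsections. Unless stated otherwise, $O_P$ and $o_P$ refer to the joint law of the data and the multipliers.

### 2.3. Validity of the bootstrap

The following lemma combines the low-influence invariance principle (Rotar' (1979); Mossel, O'Donnell, and Oleszkiewicz (2010)) with the two-copy argument of Hoeffding (1952). We include a proof because only second moments are available.

**Lemma 1.** *Take a null law in $\mathcal P$. Let $K$ be a symmetric matrix depending only on $X_1,\dots,X_n$, with $K\mathbf 1=0$. Let $K^\circ$ be $K$ with its diagonal set to zero, and let $s=\|K^\circ\|_F$. Put*
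$$\rho=s^{-2}\max_i(K^2)_{ii},\qquad \Lambda_n(M)=s^{-2}\sum_{i\ne i'}K_{ii'}^2\,g_M(X_i).$$
*Suppose that $P(s>0)\to1$, that $\rho=o_P(1)$, and that*
$$\lim_{M\to\infty}\limsup_nP(\Lambda_n(M)>\delta)=0\quad\text{for all }\delta>0. \tag{4}$$
*Then $p_n$ is asymptotically uniform. Condition (4) always holds in $\mathcal P_u$.*

*Proof.* The last claim follows from $\Lambda_n(M)\le\operatorname{ess\,sup}g_M$.

Choose $M=M_n\to\infty$ so slowly that $M^6\sqrt\rho=o_P(1)$. By monotonicity, $\Lambda_n(M)=o_P(1)$. Passing to subsequences, we may assume that both limits hold almost surely, and we condition on all the $X_i$. The errors are then independent and centered, with variances $\sigma_i^2$.

Put $B=K^\circ/s$. Since $\eta_i^2=1$, the diagonal terms of $Q$ and $Q^*$ cancel, so
$$p_n=P^*(B[\eta e]\ge B[e]).$$

*Centering.* Under $H_0$, $e=\varepsilon-\bar\varepsilon\mathbf 1$ with $\bar\varepsilon=O_P(n^{-1/2})$. Since $(B\mathbf 1)_i=-K_{ii}/s$, we have $|B\mathbf 1|^2\le n\rho$. Therefore
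$$B[e]-B[\varepsilon]=-2\bar\varepsilon\,\varepsilon^\top B\mathbf 1+\bar\varepsilon^2B[\mathbf 1]=O_P(\sqrt\rho).$$
Also $B[\eta e]-B[\eta\varepsilon]=O_P(n^{-1/2})$, because $\eta^\top B(\eta\varepsilon)$ and $B[\eta]$ have bounded second moments.

*Truncation.* Let $\varepsilon_i'$ be $\varepsilon_i1\{|\varepsilon_i|\le M\}$ minus its mean, and let $\tau_i^2$ be its variance. Terms indexed by different unordered pairs are orthogonal, so
$$E(B[\varepsilon]-B[\varepsilon'])^2\le C\Lambda_n(M).$$
The same bound holds with the signs inserted. It also holds for the Gaussian vectors $(\sigma_iZ_i)_i$ and $(\tau_iZ_i)_i$, with $Z_i$ i.i.d. standard normal, since $(\sigma_i-\tau_i)^2\le g_M(X_i)$.

*Replacement.* Let $\eta'$ be an independent copy of $\eta$. The vectors $V_i=\varepsilon_i'(1,\eta_i,\eta_i')$ are independent and centered, with covariance $\tau_i^2I_3$. Replace them one at a time by Gaussian vectors with the same covariance.

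The triple $(B[\varepsilon'],B[\eta\varepsilon'],B[\eta'\varepsilon'])$ is affine in $V_i$, with coordinatewise coefficient $2\sum_{i'}B_{ii'}V_{i'}$. At every stage this coefficient is independent of $V_i$ and has fourth moment at most $CM^4(\sum_{i'}B_{ii'}^2)^2$. For a test function with bounded third derivatives, Taylor's formula bounds the total change in expectation by
$$CM^6\sum_i\Big(\sum_{i'}B_{ii'}^2\Big)^{3/2}\le CM^6\sqrt\rho\to0 .$$
Thus $(B[e],B[\eta e],B[\eta'e])$ has the same subsequential limits as three independent copies of $W_n=B[(\sigma_iZ_i)_i]$.

*Conclusion.* The variables $W_n$ are centered, with variances bounded away from zero and infinity. By Carbery and Wright (2001), a quadratic polynomial $W$ in Gaussian variables satisfies $P(|W|\le\delta(EW^2)^{1/2})\le C\sqrt\delta$. Applying this to $W_n-t$ shows that every subsequential limit of $W_n$ has a continuous distribution function $F$.

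Along such a subsequence, $F_n^*(t)=P^*(B[\eta e]\le t)$ satisfies $EF_n^*(t)\to F(t)$ and $EF_n^*(t)^2\to F(t)^2$. Hence $F_n^*\to F$ uniformly, in probability. It follows that $p_n=1-F(B[e])+o_P(1)$, which is asymptotically uniform. ∎

The next theorem shows that decreasing weights satisfy the influence condition automatically.

**Theorem 2.** *Apply Algorithm 1 with $K=\sum_{j\le r_n}w_ju_ju_j^\top$, where the weights may depend on $X_1,\dots,X_n$ and satisfy*
$$1=w_1\ge w_2\ge\dots\ge0,\qquad w_j=0\ \ (j>r_n),\qquad \sum_jw_j=o_P(n).$$

1. *The test is correct on $\mathcal P_u$.*
2. *If $w_j^2\le\hat\lambda_j/\hat\lambda_1$ for all $j$, it is correct on $\mathcal P$.*
3. *If $1/w_j=O_P(1)$ for each fixed $j$ with $\lambda_j>0$, it is consistent on $\mathcal P$.*

*Proof.* We have $0\le K_{ii}\le1$ and $\operatorname{tr}K=o_P(n)$. For i.i.d. integrable $U_i\ge0$, it follows that
$$\frac1n\sum_iK_{ii}U_i=o_P(1). \tag{5}$$
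Indeed, for every $M$ the left side is at most $M\operatorname{tr}K/n+n^{-1}\sum_iU_i1\{U_i>M\}$.

Fix $m$ with $\lambda_m>0$ and put
$$h_i=\sum_{j\le m}u_{ij}^2\le\frac{2\|X_i\|^2+2\|\overline X\|^2}{n\hat\lambda_m}.$$
Since $E\|X\|^2<\infty$, we have $\max_ih_i=o_P(1)$. By (5), $\sum_iK_{ii}h_i=o_P(1)$. Now $u_j^\top K^\circ u_j=w_j-\sum_iK_{ii}u_{ij}^2$, and so
$$s^2\ge\sum_{j\le m}(u_j^\top K^\circ u_j)^2\ge\sum_{j\le m}w_j^2-2\sum_iK_{ii}h_i\ge\max(1,mw_{m+1}^2)-o_P(1). \tag{6}$$
On the other hand,
$$(K^2)_{ii}=\sum_jw_j^2u_{ij}^2\le h_i+w_{m+1}^2 .$$
Hence $\rho\le1/m+o_P(1)$. If $\Gamma$ has infinite rank, $m$ is arbitrary. If it has finite rank, take $m$ equal to that rank, so that $w_{m+1}=0$. In both cases $\rho=o_P(1)$, and Lemma 1 gives item 1.

Under the condition of item 2, $(K^2)_{ii}\le\|X_i-\overline X\|^2/(n\hat\lambda_1)$. By (6),
$$\Lambda_n(M)\le\lambda_1^{-1}E\big(\|X-\mu_X\|^2g_M(X)\big)+o_P(1).$$
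Dominated convergence gives (4), and Lemma 1 applies.

For item 3, choose $m$ with $\lambda_m>\lambda_{m+1}$ and $\sum_{j\le m}\langle\Gamma\Theta,v_j\rangle^2>0$. Then
$$Q\ge nw_m\hat\lambda_1^{-1}\sum_{j\le m}\Delta_n(\hat v_j)^2,$$
so $n/Q=O_P(1)$. By (5), $E^*Q^*=\sum_iK_{ii}e_i^2=o_P(n)$. Markov's inequality gives $p_n\le E^*Q^*/Q=o_P(1)$. ∎

**Remark 2.** Individual leverages $K_{ii}$ need not tend to zero. Theorem 2 also covers any $k_n=o_P(n)$ selected from the covariates, and ridge weights proportional to $\hat\lambda_j/(\hat\lambda_j+t_n)$ with $nt_n\to\infty$.

### 2.4. Failure of the bootstrap

Throughout this subsection $k_n\to\infty$ is given, and every law constructed is fixed, that is, it does not vary with $n$. For $a>1$ the test can give the wrong answer under both hypotheses.

**Proposition 1.** *Let $a>1$ and $\alpha,\delta\in(0,1)$. There exist a bounded $X$, a bounded error independent of $X$, a slope $\Theta$ with $\Gamma\Theta\neq0$, and sample sizes $n_l\to\infty$ such that*
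$$\liminf_lP_0(p_{n_l}\le\alpha)\ge1-\delta,\qquad\limsup_lP_\Theta(p_{n_l}\le\alpha)\le\delta .$$

*Proof.* Fix $m$ so large that a Poisson$(m)$ variable lies in $[m/2,2m]$ with probability above $1-\delta/2$, and
$$2^{1-m/2}<\alpha<1-(m/2)^{-1/2}.$$
Put $q=\delta/(2m)$. Let $\varepsilon=1$ with probability $1-q$, and $\varepsilon=-(1-q)/q$ otherwise.

Let $X=\sum_j\omega_j\xi_j\phi_j$, with $\phi_j$ orthonormal, $\xi_j$ independent, $\omega_1=1$ and $0<\omega_j\le2^{1-j}$. Let $\xi_1$ be a symmetric sign. For rapidly increasing $n_l$, let $\xi_{j_l}$ be Bernoulli$(m/n_l)$, where the indices $j_l$ are chosen as follows.

- If $k_n=o(n)$, take $j_l=k_{n_l}$, and let the remaining scores be uniform on $[-1,1]$.
- Otherwise take $j_l=l+1\le k_{n_l}$, with $n_l\sum_{t>l}n_t^{-1}\to0$.

In both cases we arrange that $j_l/n_l\to0$. Write $n=n_l$ and $j=j_l$. Let $\Pi$ be the projection on the span of $\mathbf 1$ and the first $j-1$ columns of scores. If $n_l$ grows fast enough, these $j$ vectors are linearly independent with probability tending to one. Indeed, the discrete columns have nondegenerate laws fixed before $n_l$, and each uniform column adds a dimension almost surely.

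The $j$-th column is the indicator $1_S$ of a random set independent of $\Pi$. Its size $N$ is asymptotically Poisson$(m)$, and
$$E|\Pi1_S|^2\le(m^2+jm)/n\to0. \tag{7}$$
Put $z=1_S-\Pi1_S$.

We now choose the $\omega_j$ successively. First omit the columns after the $j$-th, and work on the event that the linear independence above holds and $z\ne0$. As $\omega_j\to0$, the first $j-1$ eigenvalues of $G$ have positive limits, while $\hat\lambda_j\to0$ and $u_ju_j^\top\to zz^\top/|z|^2$. Since $a>1$, we can choose $\omega_j$ so that
$$\big\|\hat\lambda_j^{a-1}K-zz^\top/|z|^2\big\|<n^{-2} \tag{8}$$
on that event, except with probability $1/l$.

Restoring the later columns preserves (8) up to probability $o(1)$. In the first case this follows by continuity if the later $\omega_t$ are small enough, and it imposes only finitely many upper bounds on each $\omega_t$. In the second case the later columns vanish with probability tending to one.

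Take $b=0$ and $\Theta=\theta\phi_1$, so that $Y=\theta\xi_1+\varepsilon$ and $z^\top e=z^\top\varepsilon$. With limiting probability at least $1-\delta$, we have $m/2\le N\le2m$ and $\varepsilon_i=1$ for all $i\in S$. On this event, (7), (8) and the boundedness of $Y$ give
$$|z|^2\hat\lambda_j^{a-1}Q=N^2+o_P(1),\qquad |z|^2\hat\lambda_j^{a-1}Q^*=\Big(\sum_{i\in S}\eta_i(\theta\xi_{i1}+1)\Big)^2+o_P(1).$$

If $\theta=0$, then $p_n\le2^{1-N}+o_P(1)$, and the test rejects. If $\theta=4m+2$, the last sum exceeds $N+1$ in absolute value unless $\sum_S\eta_i\xi_{i1}=0$. That has $P^*$-probability at most $N^{-1/2}$. Then $p_n\ge1-N^{-1/2}-o_P(1)$, and the test accepts. ∎

**Proposition 2.** *If $a=1$ and $\limsup k_n/n>0$, the test is neither correct nor consistent on $\mathcal P_u$.*

*Proof.* Take a small $q>0$ and a subsequence along which $k_n>2qn$. With probability $q$, let $X$ be a centered Gaussian element of infinite rank, and otherwise let $X=0$. Let $\varepsilon$ be an independent standard normal variable, and put $S=\{i:X_i\ne0\}$.

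With probability tending to one, $r_n=|S|\le k_n$. Then $K$ is the projection on the vectors that are orthogonal to $\mathbf 1$ and constant on $S^c$, so
$$K[y]=\sum_{S}y_i^2+\frac1{|S^c|}\Big(\sum_{S^c}y_i\Big)^2-\frac1n\Big(\sum_iy_i\Big)^2 .$$
For every slope, $Y$ has mean $b$ both on $\{X=0\}$ and on $\{X\neq0\}$. Hence $Q-\sum_Se_i^2=O_P(1)$. By the multiplier central limit theorem, the bootstrap law of $Q^*-\sum_Se_i^2$ converges to that of
$$Z_1^2-\big(\sqrt{1-q}\,Z_1+\sqrt{qv}\,Z_2\big)^2,\qquad v=\operatorname{Var}(Y|X\ne0),$$
with $Z_1,Z_2$ independent standard normal. This law is unbounded above, so $p_n$ does not tend to zero.

Under $H_0$ the bootstrap limit is the law of $\sqrt q\,(Z_1^2-Z_2^2)$, whereas $Q-\sum_Se_i^2$ converges in law to $qZ_1^2$. For fixed $\alpha<1/2$, the limiting size therefore tends to zero with $q$. It differs from $\alpha$ when $q$ is small. ∎

The last example has constant conditional variance, as in the model of GGMG.

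**Proposition 3.** *If $a>1/2$, there is a null law in $\mathcal P$ with $E(\varepsilon^2|X)=1$ such that $p_{n_l}\to0$ in probability along some sequence $n_l\to\infty$.*

*Proof. The law.* Take orthonormal vectors $\phi_{l\nu}$, for $l\ge1$ and $1\le\nu\le d_l$, and put $\mu_l=2^{-l}/d_l$. Let $X$ take each value $\pm(n_l\mu_l)^{1/2}\phi_{l\nu}$ with probability $1/(2n_l)$, and let $X=0$ otherwise. Then $EX=0$ and $E\|X\|^2=1$. The observations proportional to $\phi_{l\nu}$, other than zero, form a *cluster* of *block* $l$.

Put
$$q_l=l\,d_l^{-1/2},\qquad q_l'=l^{-2}d_l^{-1/2},\qquad x_l^2=\frac{d_l^{1/2}}{l(1+l^3)} .$$
In block $l$, let $\varepsilon=\pm\zeta$, with the same sign as $X$. Here $\zeta$ takes the values $x_l>0$, $-l^3x_l$ and $0$ with probabilities $q_l$, $q_l'$ and $1-q_l-q_l'$. It has mean zero and variance one. On $\{X=0\}$, let $\varepsilon$ be a symmetric sign. Set $Y=\varepsilon$.

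*The parameters.* Given the earlier blocks, put $C_l=1+\sum_{t<l}d_t\mu_t^{1-a}$. Since $a>1/2$, we can choose $d_l\ge4l^8$ such that
$$\mu_l^{1-a}x_l^2=\frac{2^{-l(1-a)}d_l^{a-1/2}}{l(1+l^3)}\ge C_l . \tag{9}$$

Omit the later blocks for the moment, and let $n=n_l\to\infty$ with $l$ fixed. The cluster sizes $N_\nu$ in block $l$ converge to independent Poisson$(1)$ variables. The matrix $G^0$ is block diagonal, with one positive eigenvalue for each nonempty cluster. This eigenvalue equals $\mu_lN_\nu$ in block $l$ and tends to $\mu_t$ in block $t<l$. The rank of $G^0$ is bounded, so it is eventually below $k_n$.

Let $K^0$ be obtained from $G^0$ by raising its positive eigenvalues to the power $1-a$. Since $\overline X=o_P(1)$, we have $\|G-G^0\|=o_P(1)$. Also $\operatorname{rank}G\le\operatorname{rank}G^0$. It follows that $\|K-K^0\|_1=o_P(1)$. Using $\bar\varepsilon=o_P(1)$ and taking conditional expectations, we get
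$$Q=K^0[\varepsilon]+o_P(1),\qquad Q^*=K^0[\eta\varepsilon]+o_P(1).$$

Choose $n_l$ so large that the following hold.

- Except with probability $1/l$, both remainders are below one and the earlier blocks contribute at most $2C_l$ to $\operatorname{tr}K^0$.
- The Poisson approximation has total variation error at most $1/l$.
- $d_ln_{l-1}/n_l\le2^{-l}$, where $n_0=1$.

The last condition makes the law well defined. It also ensures that later blocks appear in a sample of size $n_l$ with probability at most $2^{-l}$.

*The limit $l\to\infty$.* In block $l$, consider the pairs within a cluster that have one negative $\zeta$ and another nonzero $\zeta$. Their expected number is at most $d_lq_l'(q_l+q_l')\le2/l$. The expected number of clusters with at least three positive values is at most $d_lq_l^3\le1/l$. So, with probability tending to one, the only off-diagonal terms of block $l$ come from the set $\mathcal C$ of clusters with exactly two positive values. Therefore
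$$Q-Q^*=2\mu_l^{1-a}x_l^2\sum_{\nu\in\mathcal C}N_\nu^{-a}(1-\tilde\eta_\nu)+O_P(C_l),$$
where the $\tilde\eta_\nu$ are independent symmetric signs.

Put $L=\sum_{\mathcal C}N_\nu^{-a}$. Under the Poisson approximation, the number of clusters of size two in $\mathcal C$ is binomial with mean $l^2\exp(-1)/2$. Hence $L\to\infty$ in probability. The conditional variance of $\sum_{\mathcal C}N_\nu^{-a}\tilde\eta_\nu$ is at most $L$, so the sum in the display is $L(1+o_P(1))$. By (9), $Ep_{n_l}=P(Q^*\ge Q)\to0$. ∎

*Proof of Theorem 1.* For $a\le1$, apply Theorem 2 with
$$w_j=(\hat\lambda_j/\hat\lambda_1)^{1-a}1\{j\le k_n\wedge r_n\}.$$
If $a=1$, then $\sum_jw_j\le k_n$. If $a<1$, then $\sum_jw_j\le m+n(\hat\lambda_{m+1}/\hat\lambda_1)^{1-a}$ for every $m$, so the sum is $o_P(n)$. The condition in item 3 of Theorem 2 holds because $k_n\to\infty$, and the one in item 2 holds for $a\le1/2$. This proves sufficiency. Necessity follows from Propositions 1–3. ∎

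## 3. Bootstrap noise vs. signal: a zero–one law

The covariates above were built to defeat the test. For $a>1$, however, power is also lost under ordinary designs. Assume in this section that
$$X=\mu_X+\sum_j\lambda_j^{1/2}\xi_jv_j,\qquad\lambda_j\sim cj^{-\gamma},\quad c>0,\ \gamma>1, \tag{10}$$
where $\{v_j\}$ is an orthonormal basis and the $\xi_j$ are i.i.d. with mean zero, variance one and finite fourth moment. For $1<a\le2$ and $\Theta\ne0$, put $\beta=\gamma(a-1)$ and
$$k_n^*=\left((\beta+1)\,c^{a-1}\,\frac{\langle\Gamma^{2-a}\Theta,\Theta\rangle}{\langle\Gamma\Theta,\Theta\rangle}\;n\right)^{1/(\beta+1)},$$
where $\Gamma^0$ is the identity.

**Theorem 3.** *Consider a law in $\mathcal P$ satisfying (10). Let $1<a\le2$ and $k_n\to\infty$.*

1. *If $\Theta\ne0$ and $\limsup k_n/k_n^*<1$, then $p_n\to0$ in probability.*
2. *If $\Theta\ne0$ and $\liminf k_n/k_n^*>1$, then $p_n\to1$ in probability.*
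3. *If $\Theta=0$, the law is in $\mathcal P_u$ and $k_n=o(n)$, then $p_n$ is asymptotically uniform.*

*Items 1 and 2 hold for any i.i.d. multipliers with mean zero and variance one.*

The threshold depends neither on the errors nor on the length of $\Theta$. It is smallest when $\Theta$ is proportional to $v_1$. If $n^{1/(\beta+1)}\ll k_n\ll n$, the sign test has exact asymptotic level on these designs in $\mathcal P_u$, and limiting power zero against *every* fixed alternative.

Two lemmas are needed. Write $k=k_n\wedge(n-1)$ and
$$A=\lambda_k^{a-1}K,\qquad R=G(G+\lambda_kI)^{-1}.$$

We use the theorem of Bai and Yin (1993). For an $N\times p$ matrix with i.i.d. entries distributed as $\xi_1$ and $p/N\to y\in(0,1)$, the extreme singular values divided by $\sqrt N$ converge to $1\pm\sqrt y$. By deleting columns, both limits equal one when $p=o(N)$.

**Lemma 2.** *Under (10):*

1. *$\hat\lambda_j/\lambda_j\to1$ in probability whenever $j=j_n\to\infty$ and $j=o(n)$;*
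2. *$\lambda_k/\hat\lambda_k=O_P(1)$;*
3. *$E\operatorname{tr}R\le Ck$ and $\sum_iR_{ii}^2=O_P(k^2/n)$.*

*Proof.* Let $\Xi_p$ be the $n\times p$ matrix of the first $p$ scores. Split $G^0=G^0_{\le p}+G^0_{>p}$ according to the index of the score. Cauchy interlacing gives $\lambda_{j+1}(G^0)\le\hat\lambda_j\le\lambda_j(G^0)$ for $j<n$. Also $G^0\ge\lambda_p\Xi_p\Xi_p^\top/n$.

Taking $p=j+1$ gives the lower bound in item 1. For item 2, take $p=k+1$ if $k+1\le n/2$. Otherwise take $p=2n$ and apply the Bai–Yin theorem to $\Xi_p^\top$.

For the upper bound in item 1, let $j\ll p\ll n$ and $r=\lceil\delta j\rceil$. Weyl's inequality gives
$$\hat\lambda_j\le\lambda_{j-r}\|\Xi_p\|^2/n+r^{-1}\operatorname{tr}G^0_{>p}.$$
The trace is $O_P(p^{1-\gamma})=o_P(j\lambda_j)$. Hence $\hat\lambda_j/\lambda_j\le(1-\delta)^{-\gamma}+o_P(1)$ for every small $\delta>0$.

For item 3, note that $\operatorname{tr}R\le k+\lambda_k^{-1}\operatorname{tr}G^0_{>k}$. The right side has expectation at most $Ck$, for every sample size. The second bound is trivial if $k/n$ stays away from zero, so by passing to subsequences we may assume $k=o(n)$.

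We use the standard leave-one-out formula for leverages. Put $X_i'=(1,X_i)\in\mathbb R\oplus\mathcal H$. For a nonempty index set $\mathcal I$, let
$$M_{\mathcal I}=\sum_{i\in\mathcal I}X_i'\otimes X_i'+n\lambda_k(0\oplus\mathrm{Id}).$$
The matrix $R+\mathbf 1\mathbf 1^\top/n$ is the hat matrix of ridge regression with a free intercept. Its diagonal entries are $\langle X_i',M_{\{1,\dots,n\}}^{-1}X_i'\rangle$. If $\mathcal I$ is one half of the sample and $i\notin\mathcal I$, then
$$R_{ii}\le L_i:=\langle X_i',M_{\mathcal I}^{-1}X_i'\rangle .$$

Given the half $\mathcal I$, the $L_i$ are i.i.d. with some mean $\ell$. Independence of the scores gives $E\langle X',h\rangle^4\le C(E\langle X',h\rangle^2)^2$ for all $h$. By Minkowski's inequality, $L_i$ has conditional second moment at most $C\ell^2$. The Paley–Zygmund inequality then yields
$$E\min(\ell,1)\le C\,E\frac{L_i}{1+L_i}.$$
The ratio on the right is the ridge leverage of observation $i$ in the sample $\mathcal I\cup\{i\}$. By exchangeability and the trace bound, its expectation is at most $Ck/n$. Hence $\ell=O_P(k/n)$ and $\sum_{i\notin\mathcal I}L_i^2=O_P(k^2/n)$. Exchanging the two halves completes the proof. ∎

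By item 2, $\|A\|=O_P(1)$ and $0\le A\le O_P(1)R$. Item 3 and the Cauchy–Schwarz inequality then give
$$\frac1k\sum_iA_{ii}|g(X_i)|\le D_n\Big(\frac1n\sum_ig(X_i)^2\Big)^{1/2}, \tag{11}$$
where $D_n=O_P(1)$ does not depend on $g$.

**Lemma 3.** *If $k\to\infty$, $k=o(n)$ and $Eg(X)^2<\infty$, then*
$$\frac1k\sum_iA_{ii}g(X_i)\to\frac{Eg(X)}{\beta+1}\quad\text{in probability.}$$

*Proof.* By item 1 of Lemma 2 and monotonicity of the eigenvalues,
$$\frac{\operatorname{tr}A}k=\frac1k\sum_{j\le k}(\lambda_k/\hat\lambda_j)^{a-1}\to\int_0^1x^\beta dx=\frac1{\beta+1}.$$
So we may assume $Eg(X)=0$. By (11) and density, we may also assume that $g$ is bounded and depends only on the first $m$ scores.

Fix $\delta\in(0,1/4)$. Let $\psi(x)$ be $((1-x)/x)^{a-1}$ times a continuous cutoff with values in $[0,1]$, equal to zero for $x\le1/2-\delta$ and to one for $x\ge1/2-\delta/2$. By item 1 of Lemma 2, with probability tending to one, $\psi(R)$ and $A$ agree on $u_1,\dots,u_k$. They differ on at most $C\delta k$ further eigenvectors, by a bounded amount on each.

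By the Weierstrass theorem applied to $\psi(x)/x$, there is a polynomial $\psi_1$ with $|\psi(x)-\psi_1(x)|\le\delta x$ on $[0,1]$. Thus, with probability tending to one,
$$\|A-\psi_1(R)\|_1\le C\delta k+\delta\operatorname{tr}R .$$

Define $R'$ as $R$, but with the first $m$ scores deleted from $G$. Then $R-R'$ has rank at most $m$ and norm at most one, so $\|\psi_1(R)-\psi_1(R')\|_1=O(1)$. The matrix $R'$ is independent of the $g(X_i)$. Given $R'$, the sum $\sum_i\psi_1(R')_{ii}g(X_i)$ is therefore centered, with variance $O(\operatorname{tr}R')=O_P(k)$. Altogether,
$$\frac1k\Big|\sum_iA_{ii}g(X_i)\Big|\le\delta\|g\|_\infty\Big(C+\frac{\operatorname{tr}R}k\Big)+o_P(1).$$
Since $\delta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* We first record a law of large numbers. Let $(X_i,\zeta_i)$ be i.i.d., with $E(\zeta|X)=0$ and with $v(X)=E(\zeta^2|X)$ square integrable. Then
$$A[\zeta]=\sum_iA_{ii}v(X_i)+o_P(k). \tag{12}$$
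For bounded $\zeta$ this holds because the conditional variance of $A[\zeta]$ is $O(\|A\|_F^2)=O_P(k)$. In general, truncate $\zeta$ at $M$ and center it conditionally. As $M\to\infty$, the conditional variances of the truncated part and of the remainder tend in $L^2$ to $v$ and $0$. Now (12) follows from (11) and the triangle inequality for the seminorm $A[\cdot]^{1/2}$.

Let $f_i=\langle\Theta,X_i-\mu_X\rangle$, which has a finite fourth moment. Since $K\mathbf 1=0$, we have $Q=K[f+\varepsilon]$. The cross term satisfies
$$f^\top A\varepsilon=O_P(A[f]^{1/2})=o_P(A[f]+k).$$
Since $A[\eta]=O_P(k)$ and $\bar f+\bar\varepsilon=o_P(1)$, we also have $A[\eta e]=A[\eta(f+\varepsilon)]+o_P(k)$. Apply (12) to $\zeta=\varepsilon$ and to $\zeta=\eta(f+\varepsilon)$. The error variances cancel, leaving
$$Q-Q^*=K[f](1+o_P(1))-\sum_iK_{ii}f_i^2+o_P(k^{\beta+1}). \tag{13}$$

The signal term satisfies
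$$\frac{K[f]}n=\sum_{j\le k}\hat\lambda_j^{2-a}\langle\Theta,\hat v_j\rangle^2\to\langle\Gamma^{2-a}\Theta,\Theta\rangle .$$
Indeed, the sum is at most $\langle\Gamma_n^{2-a}\Theta,\Theta\rangle$. It is also at least the sum of its first $m$ terms, which converges to its population value whenever $\lambda_m>\lambda_{m+1}$.

If $k=o(n)$, Lemma 3 gives
$$\sum_iK_{ii}f_i^2=\langle\Gamma\Theta,\Theta\rangle\frac{c^{1-a}k^{\beta+1}}{\beta+1}(1+o_P(1)). \tag{14}$$
The ratio of (14) to $K[f]$ is $(k/k_n^*)^{\beta+1}(1+o_P(1))$. Since $Ep_n=P(Q^*\ge Q)$ and $k_n^*=o(n)$, this proves item 1. It also proves item 2 when $k=o(n)$.

By passing to subsequences, it remains to prove item 2 when $k/n$ is bounded below. Choose $k'=o(n)$ with $k'/n\to0$ so slowly that $K[f]$ and the remainder in (13) are both $o_P(k'^{\,\beta+1})$. Each $K_{ii}$ increases with the truncation level. So (14) at level $k'$ is a lower bound for $\sum_iK_{ii}f_i^2$, and $P(Q^*>Q)\to1$.

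For item 3, we have $\max_i(A^2)_{ii}=O_P(1)$, while
$$\|A^\circ\|_F^2\ge\frac{(\operatorname{tr}A)^2}k-\sum_iA_{ii}^2=\frac k{(\beta+1)^2}(1+o_P(1)).$$
Lemma 1 applies. ∎

## 4. The simulation study revisited

GGMG take $X$ to be a Brownian motion on $[0,1]$, so $c=\pi^{-2}$ and $\gamma=2$. For $a=2$ the threshold is
$$k_n^*=\left(\frac{3n\,\|\Theta\|^2}{\pi^2\int_0^1\big(\int_t^1\Theta\big)^2dt}\right)^{1/3}.$$
Their slope is $\Theta(t)=\sin^3(2\pi t^3)$. Quadrature gives $\|\Theta\|^2\approx0.20$ and about $0.0072$ for the integral in the denominator. Hence $k_n^*\approx2.0\,n^{1/3}$.

The table compares this threshold with the empirical power (%) that they report for their strongest signal.

| $n$ | $k_n^*$ | level | $k_n=5$ | $k_n=10$ | $k_n=20$ |
|---|---|---|---|---|---|
| 50 | 7.5 | 20% | 88.8 | 0.0 | 0.0 |
| 50 | 7.5 | 5% | 32.2 | 0.0 | 0.0 |
| 100 | 9.4 | 20% | 100.0 | 1.0 | 0.0 |
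| 100 | 9.4 | 5% | 98.4 | 0.0 | 0.0 |

For both sample sizes the threshold lies between 5 and 10, where the observed collapse occurs. Their statistic is uncentered and has $b=0$ and $\mu_X=0$. The proof of Theorem 3 covers that case after deleting the centering steps and the intercept coordinate.

GGMG tentatively attribute the loss of power to the absence of a variance estimator. This cannot be the whole cause, since the consistent tests of Theorem 1 use none either. Equation (13) gives the mechanism. The multipliers turn the signal into additional noise of variance $\langle\Gamma\Theta,\Theta\rangle$, and the statistic magnifies that variance by $\operatorname{tr}K$. The observed signal contributes only a term of order $n$. Both terms are quadratic in $\Theta$, so a stronger signal does not move the threshold.

## 5. Final comments

Under conditional uniform integrability, the sign bootstrap needs no assumption on the spectrum or on the leverages as long as the statistic whitens at most once. Partial whitening requires no truncation, and full whitening requires exactly $k_n=o(n)$. The squared norm of the slope estimator lies beyond this boundary, and no diverging truncation sequence makes it valid for all covariates.

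The results are pointwise in the underlying law and concern upper-tail tests. Theorem 1 uses sign multipliers, through the cancellation of the diagonal. Proposition 3 controls only the second moment of $X$, so the boundary $a=1/2$ may move if higher moments are assumed and $k_n$ is restricted. We have not determined the power in the window $k_n\sim k_n^*$, or treated choices of $k_n$ that depend on the responses.

## References

- Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* 30.
- Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Stat. Soc. B* 68.
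- González-Manteiga, W., González-Rodríguez, G., Martínez-Calvo, A., and García-Portugués, E. (2012). Bootstrap independence test for functional linear models. arXiv preprint.
- Hilgert, N., Mas, A., and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
- Lim, D., Wang, W., and Zhang, Y. (2024). A dimension-agnostic bootstrap Anderson–Rubin test for instrumental variable regressions. arXiv:2412.01603, version of September 2026.
- Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309.
- Lopes, M. E., Lin, Z., and Müller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.* 48.
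- Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.
- Pötscher, B. M. and Preinerstorfer, D. (2023). How reliable are bootstrap-based heteroskedasticity robust tests? *Econometric Theory* 39.
- Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.
- Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109.
- Yeon, H. Gaussian and bootstrap approximations for functional principal component regression. Preprint, cited from memory.
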